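# The Exact Minimax Risk of Classification on High-Dimensional Spheres, and a CNN That Attains It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fixed-dimension learning rates for classification on the sphere $\mathbb S^{d-1}$ give no information when the sample size $M$ is polynomial in $d$. We study this regime for uniformly distributed inputs and arbitrary label noise. The Bayes rule is assumed to have Sobolev $W_1^r$ norm ($0<r<1$) or perimeter ($r=1$) at most $\beta$ times the asymptotic value for a hemisphere. For each fixed integer $k\ge0$, if $d\to\infty$ and $d^k\ll M\ll d^{k+1}$, we prove that the minimax excess misclassification error converges to the value of an explicit Gaussian isoperimetric problem in a half-plane. The limit is attained by a deep convolutional neural network (CNN) whose filters are fixed and whose last two layers minimize the empirical hinge loss, followed by a choice of threshold. Consequently, for every fixed accuracy outside a countable set, the sample complexity has the order of an integer power of $d$, which we identify. Beating random guessing by some fixed margin takes order $d^{\lfloor\beta^{2/r}\rfloor}$ samples.**

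***Index Terms*—classification, convolutional neural networks, minimax risk, high-dimensional spheres, Gaussian isoperimetry.**

## I. Introduction

Let $\rho$ be a probability measure on $\mathbb S^{d-1}\times\{-1,1\}$. From $M$ independent draws $\mathbf z=\{(x_i,y_i)\}_{i=1}^M$ we wish to build a classifier $\mathcal C$ with small **misclassification error** $\mathcal R(\mathcal C)=\rho\{\mathcal C(x)\ne y\}$. The least possible error is that of the **Bayes rule** $f_c(x)=\operatorname{sgn}\mathbb E[y|x]$, where $\operatorname{sgn}0=1$.

The Bayes rule is usually discontinuous, and it is the target function of the hinge loss. For this reason Feng, Huang and Zhou [1] measured its regularity by the Sobolev norms
$$\|f\|_{W_p^r}=\|(I-\Delta_0)^{r/2}f\|_p$$
with small $r$, the hinge loss corresponding to $p=1$. Here $\Delta_0$ is the Laplace–Beltrami operator, and norms refer to the uniform probability measure $\mu$. Their bound on the excess error of a hinge-loss CNN has the form $C(\log M/M)^a$ with $a\le r/(2d-2)$.

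That bound concerns a fixed dimension. If $M$ is polynomial in $d$, the factor $(\log M/M)^a$ tends to one. The bound then leaves open whether a Sobolev Bayes rule can be learned at all, and whether a network makes the best use of the data.

We answer both questions for uniform inputs, including the exact constant. As a function of $\log M/\log d$, the limiting minimax risk is a staircase with steps at the integers. The height of each plateau is the value of a two-dimensional isoperimetric problem.

We use the architecture of [1]. Put $\sigma(t)=\max\{t,0\}$ and $h^{(0)}(x)=x$. The convolutional layers are
$$h^{(j)}=\sigma\big(w^{(j)}*h^{(j-1)}-b^{(j)}\big),\qquad j=1,\dots,J,$$
with filters supported in $\{0,\dots,S\}$. Every $d$-th entry of $h^{(J)}$ is kept, and two fully connected layers and an affine output follow.

Let $\Pi_k$ be the space of spherical polynomials of degree at most $k$, and let $n_k=\dim\Pi_k\asymp d^k$. In Appendix A we fix $J=O(d^{k+1})$ convolutional layers and the first fully connected layer, independently of the data. Linear combinations of their outputs give functions $\psi_1,\dots,\psi_{n_k}$ such that every $q\in\Pi_k$ has an approximant $\tilde q\in\operatorname{span}\{\psi_j\}$ with
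$$\|q-\tilde q\|_\infty\le k^4d^{-2}\|q\|_2. \tag{1}$$
The second fully connected layer has width $m$ and is trained together with the output. The hypothesis space is thus
$$\mathfrak H_{k,m}=\Big\{\sum_{i=1}^m c_i\,\sigma\Big(\sum_{j=1}^{n_k}C_{ij}\psi_j-b_i\Big)-A:\ c_i,C_{ij},b_i,A\in\mathbb R\Big\}.$$

## II. Main Results

Throughout, $0<r\le1$, $\beta>0$ and the integers $k\ge0$, $S\ge2$ are fixed, and $d\to\infty$. We write $a\ll b$ for $a/b\to0$. The standard Gaussian measure in any dimension is $\gamma$. On the line, its density, distribution function and orthonormal Hermite polynomials are $\varphi$, $\Phi$ and $H_n$.

For $f:\mathbb S^{d-1}\to\{-1,1\}$ define
$$|f|_r=\frac{\|f\|_{W_1^r}}{\kappa_r d^{r/2}}\quad(0<r<1),\qquad |f|_1=\sqrt{\frac{2\pi}{d}}\operatorname{Per}\{f=1\}.$$
Here $\kappa_r=\sum_n n^{r/2}\langle\operatorname{sgn},H_n\rangle_\gamma^2$, and $\operatorname{Per}$ is the perimeter with respect to $\mu$. The normalization makes $|f|_r\to1$ for a hemisphere. Lemma 1 below shows that $\|f\|_{W_1^r}=\|f\|^2_{W_2^{r/2}}$, so $W_2^s$ constraints with $0<s<1/2$ are also covered.

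Let $\mathcal F_d$ be the set of binary functions with $|f|_r\le\beta$. Let $\mathcal P_d$ be the set of distributions $\rho$ with input marginal $\mu$ and $f_c\in\mathcal F_d$.

We now define the planar problem. Call a closed set $E\subset\mathbb R\times[0,\infty)$ **admissible** if $E+[0,\infty)^2\subset E$. Let $(U,U')$ and $(V,V')$ be independent pairs of jointly Gaussian standard variables, with correlations $e^{-t}$ and $e^{-(k+1)t}$ respectively. Put
$$\omega_k(E,t)=\operatorname{Prob}\{\text{exactly one of }(U,V),\,(U',V')\text{ lies in }E\}.$$
With $\vartheta(t)=\pi^{-1}\arccos e^{-t}$, define for nonnegative functions $\omega$
$$\mathcal J_r[\omega]=\frac{\int_0^\infty\omega(t)\,t^{-1-r/2}dt}{\int_0^\infty\vartheta(t)\,t^{-1-r/2}dt}\quad(r<1),\qquad \mathcal J_1[\omega]=\sup_{t>0}\frac{\pi\,\omega(t)}{\sqrt{2t}}.$$
These functionals are monotone and sublinear, and $\mathcal J_r[\vartheta(c\,\cdot)]=c^{r/2}$ for $c>0$. Set $P_{r,k}(E)=\mathcal J_r[\omega_k(E,\cdot)]$ and
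$$\Lambda_k=\sup\{\gamma(E):\ E\text{ admissible},\ P_{r,k}(E)\le\beta\}. \tag{2}$$
For $r=1$, Lemma 6 identifies $P_{1,k}(E)$ with the anisotropic Gaussian length
$$B_k(E)=\frac1{\sqrt{2\pi}}\int_{\partial E}\sqrt{\nu_1^2+(k+1)\nu_2^2}\;e^{-(u^2+v^2)/2}\,d\ell, \tag{3}$$
where $\nu$ is the unit normal and $\ell$ is arc length.

### A. Approximation of Bayes rules by deep CNNs

**Theorem 1:** If $m\to\infty$, then
$$\limsup_{d\to\infty}\ \sup_{f\in\mathcal F_d}\ \inf_{h\in\mathfrak H_{k,m}}\|f-h\|_1\le2\Lambda_k. \tag{4}$$
If also $m^2\ll d$, the limit exists and equals $2\Lambda_k$.

### B. The exact minimax risk

Let $\hat f_{\mathbf z}\in\mathfrak H_{k,m}$ minimize the empirical hinge loss
$$\mathcal E_{\mathbf z}(h)=\frac1M\sum_{i=1}^M(1-y_ih(x_i))_+$$
to within $1/M$. Let $\hat{\mathcal C}_{\mathbf z}=\operatorname{sgn}(\hat f_{\mathbf z}-\hat t)$, where $\hat t\in[-1,1]$ minimizes the number of training errors. This procedure uses neither $r$ nor $\beta$. We compare it with the minimax risk over all learning algorithms,
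$$\mathcal R^*(d,M)=\inf_{\mathcal C_{\mathbf z}}\ \sup_{\rho\in\mathcal P_d}\big\{\mathbb E\,\mathcal R(\mathcal C_{\mathbf z})-\mathcal R(f_c)\big\}.$$
The following is our main result.

**Theorem 2:**

(i) If $m\to\infty$ and $m^2d^k\ll M$, then
$$\limsup_{d\to\infty}\ \sup_{\rho\in\mathcal P_d}\big\{\mathbb E\,\mathcal R(\hat{\mathcal C}_{\mathbf z})-\mathcal R(f_c)\big\}\le\Lambda_k.$$

(ii) If $M\ll d^{k+1}$, then $\liminf_{d\to\infty}\mathcal R^*(d,M)\ge\Lambda_k$. This holds even when $\mathcal P_d$ is restricted to noise-free distributions, for which $y=f_c(x)$.

In particular, whenever $d^k\ll M\ll d^{k+1}$,
$$\lim_{d\to\infty}\mathcal R^*(d,M)=\Lambda_k,$$
and the CNN with $m=\lceil(M/d^k)^{1/3}\rceil$ attains this limit.

Noise-free distributions satisfy the Tsybakov condition [3] with every exponent. Hence that condition does not improve the limit.

### C. The staircase and the sample complexity

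**Theorem 3:** The numbers $\Lambda_k$ are positive and have the following properties.

(i) $\Lambda_k=1/2$ if and only if $\beta\ge(k+1)^{r/2}$.

(ii) If $\beta<(k+1)^{r/2}$, then
$$\frac{\beta-1/2}{2(k+1)^{r/2}}\le\Lambda_k\le\frac{\beta}{2(k+1)^{r/2}}.$$
Moreover, $k^{r/2}\Lambda_k\to\beta/2$ as $k\to\infty$.

(iii) $\Lambda_{k+1}<\Lambda_k$ unless both equal $1/2$.

**Corollary 1:** Suppose that $\epsilon\in(0,1/2)$ is none of the numbers $\Lambda_j$, and let $k(\epsilon)=\min\{k:\Lambda_k<\epsilon\}$. Then the least $M\ge1$ with $\mathcal R^*(d,M)\le\epsilon$ is $\Theta(d^{k(\epsilon)})$, with constants depending on $r,\beta,\epsilon$. The exponent satisfies $k(\epsilon)\sim(\beta/2\epsilon)^{2/r}$ as $\epsilon\to0$, and $k(\epsilon)=\lfloor\beta^{2/r}\rfloor$ for $\epsilon$ close enough to $1/2$.

For example, suppose the decision boundary may be $1.7$ times as large as an equator. With $o(d^2)$ samples, no algorithm beats a coin by a fixed margin in the worst case. With a large enough multiple of $d^2$ samples, some algorithm does. If $1.7$ is replaced by $\sqrt3$, the threshold moves to $d^3$.

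The approximating networks in [1] use their last hidden layer linearly, whereas ours use its nonlinearity. The next result shows what fixed features lose. Write $\operatorname{cor}(h,f)=\langle h,f\rangle/\|h\|_2$, with $0/0=0$.

**Theorem 4:** Let $r=1$ and $2/\pi<a<1$. There are $k_0$ and $C$, depending only on $a$, with the following property. Let $k\ge k_0$, $\beta=\sqrt{a(k+1)}$ and $d^k\ll M\ll d^{k+1}$. Let $h_{\mathbf z}$ be the output of any method that chooses from a subspace of $L_2$ of dimension $o(d^{k+1})$, where the subspace may depend on the inputs but not on the labels. Then, with infima over noise-free $\rho\in\mathcal P_d$ and $m$ as in Theorem 2,
$$\liminf_{d\to\infty}\inf_\rho\mathbb E\operatorname{cor}(\hat{\mathcal C}_{\mathbf z},f_c)\ge1-\sqrt a,\qquad \limsup_{d\to\infty}\inf_\rho\mathbb E\operatorname{cor}(h_{\mathbf z},f_c)\le\frac C{\sqrt k}.$$

This covers kernel methods with a fixed kernel. It bounds the correlation of the real-valued output $h_{\mathbf z}$ and makes no claim about its sign.

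### D. Discussion

In fixed dimension, optimal orders of convergence are known for many classification models [3], [4], and fully connected and convolutional networks attain several of them [5], [6]. Those results do not describe the regime $M=d^{O(1)}$.

The closest high-dimensional results concern sets of bounded Gaussian surface area. Klivans, O'Donnell and Servedio [7] showed that these are learnable at fixed accuracy from polynomially many samples. Pesenti, Slot and Wiedmer [8] improved the exponent. Table I compares these bounds with ours, writing the Gaussian surface area as $\beta/\sqrt{2\pi}$. The bounds of [7], [8] also control running time. Ours concerns samples only, and determines the exponent exactly.

TABLE I. Samples for excess error $\epsilon$ under a perimeter bound

| Source | Inputs | Type of bound | Sample size |
|---|---|---|---|
| [7] | Gaussian | upper | $d^{O(\beta^2\epsilon^{-4})}$ |
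| [8] | Gaussian | upper | $d^{O(\beta^2\epsilon^{-2}\log(1/\epsilon))}$ |
| Corollary 1, $\epsilon\notin\{\Lambda_j\}$ | sphere | upper and lower | $\Theta(d^{k(\epsilon)})$, with $k(\epsilon)\sim\beta^2/(4\epsilon^2)$ |

For the squared loss, Ghorbani, Mei, Misiakiewicz and Montanari [9] found a staircase for kernel regression on spheres. Exact minimax constants for kernel classes in high dimension appear in [10], and Chen and Wang [11] determined the order of the $L_2$ approximation numbers of spherical Sobolev classes uniformly in $d$. These results rest on the spectrum of a linear operator. The class of binary functions is nonconvex, and its plateaus are governed by isoperimetry.

Several of our tools come from earlier work. Lemma 2 is a spherical version of the decomposition of Gaussian polynomials into nearly independent Gaussian ones, developed in [12]–[14] and applied to noise stability in [15]. Lemma 4 combines Borell's inequality [16] with symmetrization in the manner of Ehrhard [17]. The choice of $\hat t$ follows [18]. Theorem 4 uses a standard dimension argument [19] and periodic ridge functions, which are familiar hard examples [20]. To our knowledge, problem (2) and its identification with the minimax risk are new.

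## III. Estimates for Approximation by Deep CNNs

We first replace a sequence of Bayes rules by a binary function of independent Gaussian variables, each carrying a degree. The network can use all the variables of degree at most $k$. Symmetrization then reduces the worst case to two variables, of degrees $1$ and $k+1$.

### A. Spherical harmonics and noise sensitivity

Let $\mathcal H_n^d$ be the space of spherical harmonics of degree $n$, and let $\operatorname{proj}_n$ be the orthogonal projection onto it. Its dimension $N(n,d)$ is nondecreasing in $n$ for $d\ge3$, and $N(n,d)\sim d^n/n!$ for fixed $n$. The operator $L=-\Delta_0/d$ acts on it by $\lambda_n/d$, where $\lambda_n=n(n+d-2)$.

Let $x\sim\mu$, and draw $x'$ from the Markov kernel $e^{-tL}(x,\cdot)$. The **noise sensitivity** of a binary function $f$ is
$$\omega(f,t)=\operatorname{Prob}\{f(x)\ne f(x')\}=\frac12\sum_n(1-e^{-t\lambda_n/d})\|\operatorname{proj}_nf\|_2^2.$$

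For $r<1$ we have $\lambda^{r/2}=c_r\int_0^\infty(1-e^{-t\lambda})t^{-1-r/2}dt$ with $c_r>0$. Sheppard's formula gives $\vartheta(t)=\frac12\sum_n(1-e^{-tn})\langle\operatorname{sgn},H_n\rangle_\gamma^2$. Therefore, for $a_n,\theta_n\ge0$,
$$\mathcal J_r\Big[\frac12\sum_n(1-e^{-t\theta_n})a_n\Big]=\kappa_r^{-1}\sum_n\theta_n^{r/2}a_n. \tag{5}$$

**Lemma 1:** Every binary $f$ satisfies $\mathcal J_r[\omega(f,\cdot)]\le|f|_r$ and
$$\sum_{j>n}\|\operatorname{proj}_jf\|_2^2\le C_r|f|_r\,n^{-r/2},\qquad n\ge1. \tag{6}$$
If $r<1$, then also $\|f\|_{W_1^r}=\|f\|_{W_2^{r/2}}^2$ and $|f|_r\le\mathcal J_r[\omega(f,\cdot)]+\kappa_r^{-1}d^{-r/2}$.

*Proof:* Let $r<1$. Pair $(I-\Delta_0)^{r/2}f$ with $e^{t\Delta_0}f$, which is bounded by one, and let $t\to0$. This gives $\|f\|^2_{W_2^{r/2}}\le\|f\|_{W_1^r}$.

Conversely, suppose that $\|f\|_{W_2^{r/2}}<\infty$. In
$$(I-\Delta_0)^{r/2}f=c_r\int_0^\infty(f-e^{-t}e^{t\Delta_0}f)\,t^{-1-r/2}dt,$$
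the integrand has the sign of $f$, so its $L_1$ norm is its inner product with $f$. Hence the integral converges in $L_1$, and its norm is $\sum_n(1+\lambda_n)^{r/2}\|\operatorname{proj}_nf\|_2^2$. The two comparisons with $\mathcal J_r$ follow from (5) and $0\le(1+\lambda)^{r/2}-\lambda^{r/2}\le1$.

Let $r=1$ and $A=\{f=1\}$. Nonnegative Ricci curvature gives the gradient estimate $\|\nabla_0e^{s\Delta_0}h\|_\infty\le(\pi s)^{-1/2}\|h\|_\infty$; see [21], [22]. For $|h|\le1$ it follows that
$$\int h\,(1_A-e^{-tL}1_A)\,d\mu=-\int_0^{t/d}\!\!\int_A\Delta_0e^{s\Delta_0}h\,d\mu\,ds\le2\sqrt{\frac t{\pi d}}\operatorname{Per}(A).$$
Thus $\omega(f,t)=\|1_A-e^{-tL}1_A\|_1\le\pi^{-1}\sqrt{2t}\,|f|_1$.

Finally, $\lambda_j/d\ge j$ for $j\ge2$. So (6) follows from (5) when $r<1$, and by taking $t=1/n$ when $r=1$. ∎

### B. Gaussian limits of Bayes rules

Let $I$ be an at most countable set with positive integer weights $w_i$. For $F:\mathbb R^I\to\{-1,1\}$ put $\omega_w(F,t)=\operatorname{Prob}\{F(X)\ne F(X')\}$, where the $(X_i,X_i')$ are independent standard Gaussian pairs with correlations $e^{-w_it}$. If $F=\sum c_\alpha H_\alpha$ is the Hermite expansion, then
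$$\omega_w(F,t)=\frac12\sum_\alpha(1-e^{-t\,w\cdot\alpha})c_\alpha^2. \tag{7}$$

**Lemma 2:** Let $f_d\in\mathcal F_d$ for $d$ in an infinite set of integers, and let $\operatorname{Lim}$ denote the limit along a free ultrafilter on that set. There exist weights $(w_i)_{i\in I}$, harmonics $g_{i,d}\in\mathcal H^d_{w_i}$ with $\sup_d\|g_{i,d}\|_2<\infty$, and $F:\mathbb R^I\to\{-1,1\}$ such that $\mathcal J_r[\omega_w(F,\cdot)]\le\beta$ and
$$\operatorname{Lim}\|f_d-\Psi((g_{i,d})_i)\|_1=\|F-\Psi\|_{L_1(\gamma)} \tag{8}$$
for every Lipschitz function $\Psi$ of finitely many coordinates.

*Proof: Step 1: The limiting algebra.* Each $g\in\mathcal H_n^d$ can be written as $g(x)=p_T(\sqrt d\,x)$, where $p_T(\xi)=\langle T,\xi^{\otimes n}\rangle$ and $T$ is a symmetric traceless tensor. Since $T$ is traceless, $p_T$ is the element $I_n(T)$ of the $n$-th Wiener chaos on $(\mathbb R^d,\gamma)$. For homogeneous polynomials $p$ of a fixed degree, polar coordinates give
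$$\int p(\sqrt d\,x)\,d\mu=(1+o(1))\int p\,d\gamma, \tag{9}$$
with a factor depending only on $d$ and the degree. Hence $\|g\|_2^2=(1+o(1))\,n!\,\|T\|^2$. Gaussian hypercontractivity [23] also gives $\|g\|_q\le C_{n,q}\|g\|_2$ for every finite $q$.

Consider the Hilbert space ultraproduct of the spaces $L_2(\mathbb S^{d-1})$. Its elements are bounded sequences $(g_d)$ modulo null sequences, with inner product $\operatorname{Lim}\langle g_d,h_d\rangle$. Let $V_n$ be the closed subspace represented by sequences with $g_d\in\mathcal H_n^d$, and let $\mathcal A$ be the algebraic sum of these mutually orthogonal subspaces.

By the moment bounds, $\mathcal A$ is an algebra, and multiplication is continuous on each $V_n\times V_{n'}$. The operator $L$ acts on $V_n$ as multiplication by $n$. Thus
$$\Gamma(g,h)=d^{-1}\nabla_0g\cdot\nabla_0h=\tfrac12\big(gLh+hLg-L(gh)\big)$$
is well defined on $\mathcal A$.

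*Step 2: Harmonics orthogonal to products.* For $n\ge1$, let $G_n$ consist of those $g\in V_n$ that are orthogonal to every product $ab$ with $a\in V_l$, $b\in V_{n-l}$ and $1\le l<n$. We claim that
$$\Gamma(g,h)=n\langle g,h\rangle\qquad\text{for }g\in G_n,\ h\in V_{n'},\ 1\le n'\le n. \tag{10}$$

Represent $g,h$ by tensors $T,T'$ depending on $d$. For $1\le l<n$, let $\|T\|_{(l)}$ be the operator norm of $T$ viewed as a $d^l\times d^{n-l}$ matrix. When $T\ne0$, a leading pair of unit singular vectors $a,b$ consists of multiples of contractions of $T$. So $a$ and $b$ are symmetric and traceless, and
$$\int p_Tp_ap_b\,d\gamma=n!\langle T,a\otimes b\rangle=n!\,\|T\|_{(l)}.$$
By (9) and the definition of $G_n$, we get $\operatorname{Lim}\|T\|_{(l)}=0$.

The product formula for Wiener chaos [23] gives
$$\nabla p_T\cdot\nabla p_{T'}=\sum_{l=1}^{n'}c_{n,n',l}\,I_{n+n'-2l}(T\otimes_lT'),$$
where $\otimes_l$ contracts $l$ indices and the constants do not depend on $d$. For $l<n$ we have $\|T\otimes_lT'\|\le\|T\|_{(l)}\|T'\|$. A term with $l=n$ occurs only if $n'=n$, and it is then constant. Hence the Gaussian variance of the homogeneous polynomial $\nabla p_T\cdot\nabla p_{T'}$ has limit zero.

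Apply (9) to this polynomial and its square, and use
$$\Gamma(g_d,h_d)(x)=(\nabla p_T\cdot\nabla p_{T'})(\sqrt d\,x)-\frac{nn'}d\,g_d(x)h_d(x).$$
We find that $\Gamma(g,h)$ is a constant in $\mathcal A$. Its mean is $\langle Lg,h\rangle=n\langle g,h\rangle$, which proves (10).

*Step 3: A Hermite basis.* Choose an orthonormal basis of each $G_n$. Denote their union by $\{g_i\}$, and put $w_i=n$ when $g_i\in G_n$. By (10), $\Gamma(g_i,g_j)=w_i\delta_{ij}$. For a polynomial $p$ in finitely many variables, the chain rule gives
$$L\,p(g)=\sum_iw_i\big(g_i\,\partial_ip(g)-\partial_i^2p(g)\big).$$
Thus $LH_\alpha(g)=(w\cdot\alpha)H_\alpha(g)$, which means that $H_\alpha(g)\in V_{w\cdot\alpha}$.

In particular, $H_\alpha(g)$ has mean zero for $\alpha\ne0$. So all joint moments of the $g_i$ are those of independent standard Gaussian variables, and the $H_\alpha(g)$ are orthonormal. Choose representatives $g_{i,d}$. The Gaussian law is determined by its moments, so tightness and uniform integrability give
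$$\operatorname{Lim}\int\Theta((g_{i,d})_i)\,d\mu=\int\Theta\,d\gamma \tag{11}$$
for every continuous $\Theta$ of polynomial growth in finitely many variables.

We show by induction that $\{H_\alpha(g):w\cdot\alpha=n\}$ spans a dense subspace of $V_n$. This is clear for $n=0$. For $n\ge1$, the closed span contains $G_n$. The orthogonal complement of $G_n$ in $V_n$ is the closed span of the projections onto $V_n$ of the products $ab$ from Step 2. By induction and continuity of multiplication, each such product is a limit of polynomials in the $g_i$. The projection of such a polynomial onto $V_n$ is a combination of the $H_\alpha(g)$ with $w\cdot\alpha=n$, as required.

*Step 4: The limit function.* By (6), $f=(f_d)$ lies in the closure of $\mathcal A$. Hence $f=\sum c_\alpha H_\alpha(g)$, where only a countable set $I$ of indices occurs. Put $F=\sum c_\alpha H_\alpha\in L_2(\mathbb R^I,\gamma)$. Every polynomial $p$ satisfies
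$$\operatorname{Lim}\|f_d-p((g_{i,d})_i)\|_2=\|F-p\|_{L_2(\gamma)}.$$
Since $|f_d|=1$, this and (11) give $\||p|-1\|_{L_2(\gamma)}\le\|F-p\|_{L_2(\gamma)}$. Letting $p\to F$ shows that $|F|=1$ almost everywhere. Applying (11) to $|p-\Psi|$ and letting $p\to F$ proves (8).

Finally, $\sum_{w\cdot\alpha=n}c_\alpha^2=\operatorname{Lim}\|\operatorname{proj}_nf_d\|_2^2$. For $r<1$, pass to the limit in each finite partial sum of (5) and use Lemma 1. This gives $\mathcal J_r[\omega_w(F,\cdot)]\le\beta$. For $r=1$, (6) gives $\omega_w(F,t)=\operatorname{Lim}\omega(f_d,t)\le\beta\sqrt{2t}/\pi$ for every $t$. ∎

### C. Reduction to a half-plane

For standard Gaussian variables $V,V'$ with correlation $\tau\in(0,1)$, and for $a,a'\in[-\infty,\infty]$, let
$$\delta_\tau(a,a')=\operatorname{Prob}\{\text{exactly one of }V\ge a,\ V'\ge a'\text{ holds}\}.$$

**Lemma 3:**

(i) $\delta_\tau(|a|,|a'|)\le\delta_\tau(a,a')$.

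(ii) If $a,a'\ge0$ are not both infinite, then $\delta_\tau(a+\eta,a'+\eta)<\delta_\tau(a,a')$ for $\eta>0$.

(iii) $2(1-\Phi(|a|))\,\delta_\tau(0,0)\le\delta_\tau(a,a)\le e^{-a^2/2}\,\delta_\tau(0,0)$.

*Proof:* The function $q(s)=2\Phi(s/\sqrt{1-\tau^2})-1$ is odd and strictly increasing, and
$$\partial_a\delta_\tau(a,a')=-\varphi(a)\,q(a'-\tau a).$$

(i) The function $\delta_\tau$ is symmetric, and it is unchanged when both signs are reversed. So it is enough to note that, for $a,a'\ge0$,
$$\delta_\tau(a,a')-\delta_\tau(-a,a')=-\int_0^a\varphi(s)\big[q(a'-\tau s)+q(a'+\tau s)\big]ds\le0.$$

(ii) Assume $a\le a'$. The case $a'=\infty$ is immediate. Otherwise, $\varphi(a)\ge\varphi(a')$ and $q(a'-\tau a)\ge0$ give
$$(\partial_a+\partial_{a'})\delta_\tau\le-\varphi(a')\big[q(a'-\tau a)+q(a-\tau a')\big].$$
The two arguments of $q$ add up to $(1-\tau)(a+a')$. So the right side is negative when $a+a'>0$.

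(iii) As a function of $p=1-\Phi(a)$, the quantity $\delta_\tau(a,a)$ has derivative $2q((1-\tau)a)$. It is therefore concave in $p$. It vanishes at $p=0$ and is symmetric about $p=1/2$, which gives the lower bound. Differentiating in the correlation gives
$$\delta_\tau(a,a)=\frac1\pi\int_\tau^1e^{-a^2/(1+s)}\frac{ds}{\sqrt{1-s^2}},$$
and the upper bound follows. ∎

We use **Borell's inequality** [16], [24] in the following form. Let $X,X'$ be standard Gaussian vectors whose coordinate pairs are independent with correlation $\tau$. If $h,h'$ take values in $[0,1]$ and have means $1-\Phi(a)$ and $1-\Phi(a')$, then
$$\mathbb E\,h(X)h'(X')\le\operatorname{Prob}\{V\ge a,\ V'\ge a'\}.$$
It extends to countably many coordinates by martingale convergence. It also holds when the coordinate correlations lie in $(0,\tau]$, because averaging $h'$ over the additional noise preserves its range and mean. In that generality, sets $A,A'$ of measures $1-\Phi(a)$ and $1-\Phi(a')$ satisfy
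$$\operatorname{Prob}\{1_A(X)\ne1_{A'}(X')\}\ge\delta_\tau(a,a'). \tag{12}$$

**Lemma 4:** Let $F:\mathbb R^I\to\{-1,1\}$. Let $\mathbf u$ collect the coordinates with $w_i\le k$, and put $p(\mathbf u)=\operatorname{Prob}\{F=1\mid\mathbf u\}$. There is an admissible set $E$ with
$$\gamma(E)=\mathbb E\min\{p,1-p\},\qquad\omega_k(E,t)\le\omega_w(F,t)\quad\text{for all }t>0.$$

*Proof:* Put $a(\mathbf u)=|\Phi^{-1}(1-p(\mathbf u))|$, so that $1-\Phi(a)=\min\{p,1-p\}$. The coordinates outside $\mathbf u$ have correlations at most $\tau=e^{-(k+1)t}$. Conditioning on $(\mathbf u,\mathbf u')$ and applying (12) and Lemma 3(i), we obtain
$$\omega_w(F,t)\ge\mathbb E\,\delta_\tau(a(\mathbf u),a(\mathbf u'))=\operatorname{Prob}\{1_{a(\mathbf u)\le V}\ne1_{a(\mathbf u')\le V'}\}, \tag{13}$$
where $(V,V')$ is independent of $(\mathbf u,\mathbf u')$.

Let $\theta(v)=\operatorname{Prob}\{a(\mathbf u)\le v\}$ and
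$$E=\{(u,v):1-\Phi(u)\le\theta(v)\}.$$
The function $\theta$ is nondecreasing, right-continuous and zero for $v<0$, so $E$ is admissible. Its section at height $v$ is a half-line of measure $\theta(v)$, possibly empty or the whole line. Hence $\gamma(E)=\mathbb E\,\theta(V)=\mathbb E\min\{p,1-p\}$.

Now condition on $(V,V')$ in (13). The coordinates of $\mathbf u$ have correlations at most $e^{-t}$. A second application of (12) bounds the right side of (13) below by $\omega_k(E,t)$. ∎

### D. Proof of the upper bound in Theorem 1

Suppose that (4) fails. Then there is $\eta>0$ such that, for infinitely many $d$, some $f_d\in\mathcal F_d$ has $L_1$ distance more than $2\Lambda_k+2\eta$ from $\mathfrak H_{k,m}$. Apply Lemma 2 to these functions, and then Lemma 4. The resulting set has $P_{r,k}(E)\le\beta$, so
$$\|F-\operatorname{sgn}(2p(\mathbf u)-1)\|_{L_1(\gamma)}=2\gamma(E)\le2\Lambda_k.$$

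Functions of finitely many coordinates are dense in $L_1(\gamma)$. In finite dimension, networks with one hidden layer and a bounded nonconstant activation are dense in $L_1$ of any finite measure [25]. Applying this to $\sigma(t)-\sigma(t-1)$, we find a ReLU network $\Psi$ with one hidden layer, depending on finitely many coordinates of $\mathbf u$, such that $\|F-\Psi\|_{L_1(\gamma)}\le2\Lambda_k+\eta$.

The corresponding harmonics $g_{i,d}$ lie in $\Pi_k$. Replace them by their approximants in (1). Since $\Psi$ is Lipschitz, this changes $\Psi((g_{i,d})_i)$ by $o(1)$ uniformly. The new function belongs to $\mathfrak H_{k,m}$ once $m$ exceeds the width of $\Psi$. By (8), its distance from $f_d$ has ultrafilter limit at most $2\Lambda_k+\eta$, a contradiction. ∎

## IV. Generalization Error Bounds

### A. The upper bound

**Lemma 5:** There is an absolute constant $C$ such that every $\rho$ with marginal $\mu$ satisfies
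$$\mathbb E\,\mathcal R(\hat{\mathcal C}_{\mathbf z})-\mathcal R(f_c)\le\frac12\inf_{h\in\mathfrak H_{k,m}}\|h-f_c\|_1+C\sqrt{\frac{m^2n_k}M}.$$

*Proof:* Let $\mathcal R_{\mathbf z}$ be the empirical misclassification error. For $y=\pm1$ and real $s$,
$$\int_{-1}^11_{\operatorname{sgn}(s-t)\ne y}\,dt\le(1-ys)_+.$$
Hence $2\mathcal R_{\mathbf z}(\hat{\mathcal C}_{\mathbf z})\le\mathcal E_{\mathbf z}(\hat f_{\mathbf z})\le\mathcal E_{\mathbf z}(h)+1/M$ for every $h\in\mathfrak H_{k,m}$. The hinge loss is 1-Lipschitz, so $\mathbb E\,\mathcal E_{\mathbf z}(h)\le2\mathcal R(f_c)+\|h-f_c\|_1$.

The classifier $\hat{\mathcal C}_{\mathbf z}$ lies in $\operatorname{sgn}\mathfrak H_{k,m}$, a class with $W=m(n_k+2)+1$ parameters. Its values are determined by $s=m+2^m$ polynomial inequalities of degree at most three in the parameters and the numbers $\psi_j(x)$: one for each unit, and one for each activation pattern. By [26], such a class has VC dimension $O(W\log s)=O(m^2n_k)$.

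For a class of VC dimension $v$, the expected supremum of $|\mathcal R-\mathcal R_{\mathbf z}|$ is $O(\sqrt{v/M})$ [27]. Combining these estimates proves the lemma. ∎

Lemma 5 and (4) prove Theorem 2(i).

### B. Random Bayes rules

We use two descriptions of a nonempty admissible set $E$. First, $E=\{v\ge a(u)\}$ for a nonincreasing function $a:\mathbb R\to[0,\infty]$. Second, in the coordinates $\xi=(u-v)/\sqrt2$ and $\zeta=(u+v)/\sqrt2$, we have $E=\{\zeta\ge\chi(\xi)\}$, where $\chi$ is 1-Lipschitz and $\chi(\xi)\ge\xi$. The second description shows that (3) is well defined and that $B_k(E)\le\sqrt{2(k+1)}$.

A **Gaussian harmonic** of degree $n$ is $g(x)=N(n,d)^{-1/2}\langle Z,Y(x)\rangle$, where $Y$ lists an orthonormal basis of $\mathcal H_n^d$ and $Z$ is a standard Gaussian vector. Its covariance is $Q_{n,d}(\langle x,x'\rangle)$, where $Q_{n,d}$ is the Gegenbauer polynomial normalized by $Q_{n,d}(1)=1$. As $d\to\infty$, $Q_{n,d}(s)\to s^n$ uniformly on $[-1,1]$.

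**Lemma 6:** Let $E$ be nonempty and admissible. Let $g_1,g_2$ be independent Gaussian harmonics of degrees $1$ and $k+1$, and put
$$f(x)=2\cdot1_E(g_1(x),g_2(x))-1. \tag{14}$$
Then $|f|_r\to P_{r,k}(E)$ in probability. Moreover, $P_{1,k}(E)=B_k(E)$.

*Proof: Step 1: Noise sensitivity.* Fix $t>0$, and let $(x,x')$ be the pair defining $\omega(f,t)$. We have $\mathbb E\,Q_{n,d}(\langle x,x'\rangle)=e^{-t\lambda_n/d}$. The cases $n=1,2$ show that $\langle x,x'\rangle\to e^{-t}$ in probability.

Take an independent copy of this pair. All inner products between the two pairs tend to zero in probability. Given the four points, the eight values of $g_1,g_2$ are jointly Gaussian. Their covariance converges in probability to the nonsingular covariance of two independent copies of $(U,V,U',V')$. Gaussian laws are continuous in total variation at a nonsingular covariance. So the first two moments of $\omega(f,t)$ converge to $\omega_k(E,t)$ and its square, and
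$$\mathbb E\,|\omega(f,t)-\omega_k(E,t)|\to0. \tag{15}$$

*Step 2: Expected perimeter.* Let $\Psi$ be a smooth mollification of $1_E$. At a fixed point, the gradients $\nabla_0g_1,\nabla_0g_2$ are centered and independent of each other. They are also independent of the values of $g_1,g_2$ there, since these fields have constant variance. Their mean squared lengths are $\lambda_1\le d+k$ and $\lambda_{k+1}\le(k+1)(d+k)$. By Jensen's inequality,
$$\mathbb E\int|\nabla_0\Psi(g_1,g_2)|\,d\mu\le\sqrt{d+k}\int\sqrt{\Psi_u^2+(k+1)\Psi_v^2}\,d\gamma.$$

The last integrand is at most the mollification of the measure $\sqrt{\nu_1^2+(k+1)\nu_2^2}\,d\ell$ on $\partial E$. As the mollifier shrinks, the upper limit of the integral is therefore at most $B_k(E)/\sqrt{2\pi}$. Also, almost surely, $\Psi(g_1,g_2)\to1_{\{f=1\}}$ in $L_1(\mu)$, because $\gamma(\partial E)=0$. Lower semicontinuity of total variation and Fatou's lemma give
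$$\mathbb E\,|f|_1\le\sqrt{1+k/d}\;B_k(E). \tag{16}$$

By Lemma 1, $\mathbb E\,\omega(f,t)\le\pi^{-1}\sqrt{2t(1+k/d)}\,B_k(E)$. Together with (15), this shows that $P_{1,k}(E)\le B_k(E)$. It also bounds the left side of (15) by $C\min\{1,\sqrt t\}$. For $r<1$, dominated convergence and Lemma 1 now give $\mathbb E\big||f|_r-P_{r,k}(E)\big|\to0$.

*Step 3: The case $r=1$.* Let $\chi$ be differentiable at $\xi$. Condition on $(U,V)$ being the point with rotated coordinates $(\xi,\chi(\xi)+\sqrt{2t}\,s)$. As $t\to0$, the vector $(U'-U,V'-V)/\sqrt{2t}$ converges in law to $(Z_1,\sqrt{k+1}\,Z_2)$, with $Z_1,Z_2$ independent standard Gaussian variables. So the probability that $(U',V')$ lies on the other side of $\partial E$ tends to $\Phi(-|s|/b(\xi))$, where
$$b(\xi)=\sqrt{1+\chi'(\xi)^2}\,\sqrt{\nu_1^2+(k+1)\nu_2^2}.$$
The integral of this limit over $s\in\mathbb R$ is $\sqrt{2/\pi}\,b(\xi)$. By Fatou's lemma,
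$$\liminf_{t\to0}\frac{\pi\,\omega_k(E,t)}{\sqrt{2t}}\ge\frac1{\sqrt{2\pi}}\int b(\xi)\,e^{-(\xi^2+\chi(\xi)^2)/2}d\xi=B_k(E).$$
Thus $P_{1,k}(E)=B_k(E)$.

Lemma 1 gives $|f|_1\ge\pi\omega(f,t)/\sqrt{2t}$ for every $t$. By (15), it follows that $\mathbb E\,(B_k(E)-|f|_1)_+\to0$. Combined with (16), this gives $\mathbb E\big||f|_1-B_k(E)\big|\to0$. ∎

### C. The lower bound

*Proof of Theorem 2(ii):* Let $E=\{v\ge a(u)\}$ be nonempty and admissible, with $P_{r,k}(E)\le\beta$. Translating $E$ upward by $\eta>0$ strictly decreases $P_{r,k}$. For $r<1$, this follows from Lemma 3(ii) and
$$\omega_k(E,t)=\mathbb E\,\delta_{e^{-(k+1)t}}(a(U),a(U')).$$
For $r=1$, the translation multiplies the integrand in (3) by at most $e^{-\eta^2/2}$. Since the measure of the translate is continuous in $\eta$, it suffices to prove the lower bound $\gamma(E)$ for sets with $P_{r,k}(E)<\beta$.

Draw $f$ as in (14) and use the labels $y_i=f(x_i)$. By Lemma 6, $f\in\mathcal F_d$ with probability tending to one. Let $x\sim\mu$ be a test point. Reveal to the learner the points $x,x_1,\dots,x_M$, the whole function $g_1$, and the values $g_2(x_1),\dots,g_2(x_M)$. This information determines the sample.

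Write $g_2=N^{-1/2}\langle Z,Y\rangle$ with $N=N(k+1,d)$. Let $T$ be the orthogonal projection of $\mathbb R^N$ onto the span of $Y(x_1),\dots,Y(x_M)$. Given the revealed information, $g_2(x)$ is Gaussian with mean $N^{-1/2}\langle TZ,Y(x)\rangle$ and variance $1-|TY(x)|^2/N$. The second moment of this mean is
$$\frac{\mathbb E\,|TY(x)|^2}N=\frac{\mathbb E\operatorname{rank}T}N\le\frac MN\to0.$$
Hence the total variation distance between this conditional law and the standard Gaussian law tends to zero in probability.

The conditional probability of $f(x)=1$ is therefore $1-\Phi(a(g_1(x)))+o(1)$, in probability. Since $a\ge0$, the main term is at most $1/2$. So every classifier errs with probability at least
$$\mathbb E\,[1-\Phi(a(g_1(x)))]-o(1)=\gamma(E)-o(1),$$
where the $o(1)$ does not depend on the classifier. Discarding the event $f\notin\mathcal F_d$ costs another $o(1)$. The Bayes error is zero, and a supremum over $\rho$ dominates an average, so the claim follows. ∎

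*End of the proof of Theorem 1:* If $m^2\ll d$, choose $M$ with $m^2d^k\ll M\ll d^{k+1}$. Lemma 5 and Theorem 2(ii) show that the lower limit of the quantity in (4) is at least $2\Lambda_k$. ∎

## V. The Staircase and Methods with Fixed Features

*Proof of Theorem 3:* Put $K=k+1$. By (7), removing the noise from the first coordinate cannot increase $\omega_k$. For $E=\{v\ge a(u)\}$, Lemma 3(iii) therefore gives
$$\omega_k(E,t)\ge\mathbb E\,\delta_{e^{-Kt}}(a(U),a(U))\ge2\gamma(E)\,\vartheta(Kt).$$
Thus $P_{r,k}(E)\ge2\gamma(E)K^{r/2}$, and $\Lambda_k\le\beta/(2K^{r/2})$.

By the same lemma, the half-plane $\{v\ge c\}$ with $c\ge0$ has $P_{r,k}\le e^{-c^2/2}K^{r/2}$. Taking $c$ large shows that $\Lambda_k>0$. Taking $c=0$ completes the proof of (i).

Next take the quadrant $E=\{u\ge c,\ v\ge0\}$ and put $\alpha=1-\Phi(c)$. Then $\gamma(E)=\alpha/2$, and a union bound over the two ways of leaving $E$ gives
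$$\omega_k(E,t)\le\alpha\,\vartheta(Kt)+\tfrac12\delta_{e^{-t}}(c,c),\qquad P_{r,k}(E)\le\alpha K^{r/2}+\tfrac12e^{-c^2/2}.$$
The lower bound in (ii) is trivial for $\beta\le1/2$. Otherwise it follows by taking $\alpha=(\beta-1/2)K^{-r/2}$. For the limit, take $\alpha=(\beta-\eta)K^{-r/2}$ with $0<\eta<\beta$. Then $c\to\infty$ as $k\to\infty$, so the quadrant is feasible for large $k$. This proves (ii).

For (iii), (7) gives $P_{r,k}\le P_{r,k+1}$, so $\Lambda_{k+1}\le\Lambda_k$. Suppose that $\Lambda_{k+1}<1/2$. Along a maximizing sequence for $\Lambda_{k+1}$, the values $\chi(0)\ge0$ are bounded, because the measures are bounded away from zero. By the Arzelà–Ascoli theorem, a subsequence of the functions $\chi$ converges locally uniformly. The noise sensitivities then converge for each $t$, and $\mathcal J_r$ is lower semicontinuous under pointwise convergence. So there is a maximizer $E=\{\zeta\ge\chi(\xi)\}$.

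The indicator of $E$ depends on $v$, since $E$ has positive measure and lies in the upper half-plane. Hence $P_{r,k}(E)<P_{r,k+1}(E)\le\beta$, by (7) if $r<1$ and by (3) if $r=1$.

Let $E_j$ be the epigraph of $\chi_j(\xi)=\max\{\chi(\xi)-1/j,\ \xi\}$. It is admissible, and $\gamma(E_j)>\gamma(E)$ because $E$ is not the whole half-plane. Moreover, $P_{r,k}(E_j)\to P_{r,k}(E)$ by dominated convergence. For $r<1$, this uses the bound $\omega_k\le C\min\{1,\sqrt t\}$, which is uniform over admissible sets by Lemma 6. For $r=1$, it uses (3) and the fact that $\chi_j'\to\chi'$ almost everywhere. Thus $E_j$ is feasible for $\Lambda_k$ when $j$ is large, and $\Lambda_k>\Lambda_{k+1}$. ∎

*Proof of Corollary 1:* Let $k=k(\epsilon)$, and let $M_d$ be the least sample size in question. If $M_d/d^k\to\infty$ along a subsequence, choose $M<M_d$ with $M/d^k\to\infty$ along it. Theorem 2(i) then gives $\mathcal R^*(d,M)<\epsilon$ eventually, contradicting minimality.

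If $k\ge1$ and $M_d/d^k\to0$ along a subsequence, Theorem 2(ii) gives $\epsilon\ge\Lambda_{k-1}$, which is false. For $k=0$, the lower bound is $M_d\ge1$. The remaining assertions follow from Theorem 3. ∎

*Proof of Theorem 4:* For noise-free data, $\operatorname{cor}(\hat{\mathcal C}_{\mathbf z},f_c)=1-2\mathcal R(\hat{\mathcal C}_{\mathbf z})$. The first inequality therefore follows from Theorems 2 and 3(ii).

For the second, fix $b\in(1,a\pi/2)$ and put $\Omega^2=b(k+1)$. Let $F(u)=\operatorname{sgn}\cos(\Omega u)$ and $f_z(x)=F(\sqrt d\,\langle z,x\rangle)$ for $z\in\mathbb S^{d-1}$. The cap $\{\langle z,x\rangle\ge s\}$ has perimeter $c_d(1-s^2)^{(d-2)/2}$, where $c_d\sim\sqrt{d/2\pi}$. The jumps $u_j$ of $F$ are spaced by $\pi/\Omega$, so
$$\lim_{d\to\infty}|f_z|_1=\sum_je^{-u_j^2/2}\le1+\Omega\sqrt{2/\pi}<\beta$$
when $k\ge k_0(a)$. Thus $f_z\in\mathcal F_d$ for large $d$.

The squared moduli of the Hermite coefficients of $e^{ij\Omega u}$ form a Poisson distribution with mean $j^2\Omega^2\ge bk$. By Chebyshev's inequality, the part of degree at most $k$ has norm at most $((1-1/b)j\Omega)^{-1}$. Summing over the Fourier series $F=\frac4\pi\sum_{j\text{ odd}}\pm j^{-1}\cos(j\Omega u)$, we find that the part of $F$ of degree at most $k$ has norm at most $C/\sqrt k$.

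The projection of $f_z$ onto $\Pi_k$ is a polynomial in $\sqrt d\,\langle z,x\rangle$. This variable converges to a standard Gaussian in total variation and in all moments. Hence
$$\limsup_{d\to\infty}\sum_{n\le k}\|\operatorname{proj}_nf_z\|_2^2\le C^2/k.$$

Now draw $z$ from $\mu$. The subspace $\mathcal V$ used by the method is independent of $z$. For $e\in L_2$, the Funk–Hecke formula gives
$$\mathbb E_z\langle f_z,e\rangle^2=\sum_n\frac{\|\operatorname{proj}_nf_z\|_2^2\,\|\operatorname{proj}_ne\|_2^2}{N(n,d)},$$
where the norms on the right do not depend on $z$. Sum over an orthonormal basis of $\mathcal V$, and use $\sum_e\|\operatorname{proj}_ne\|_2^2\le\min\{N(n,d),\dim\mathcal V\}$. This yields
$$\mathbb E_z\|\operatorname{proj}_{\mathcal V}f_z\|_2^2\le\sum_{n\le k}\|\operatorname{proj}_nf_z\|_2^2+\frac{\dim\mathcal V}{N(k+1,d)}\le\frac{C^2}k+o(1).$$
Every $h\in\mathcal V$ has $\operatorname{cor}(h,f_z)\le\|\operatorname{proj}_{\mathcal V}f_z\|_2$. Averaging over the inputs and applying the Cauchy–Schwarz inequality completes the proof. ∎

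## VI. Conclusion

For uniform inputs on high-dimensional spheres, we have found the limiting minimax risk for Bayes rules of bounded $W_1^r$ norm or perimeter in every range $d^k\ll M\ll d^{k+1}$. A CNN with fixed filters attains it without knowing the regularity or the noise level. Bayes rules built from one linear function and one random harmonic of degree $k+1$ are asymptotically least favorable.

Three questions remain open. In the transition windows $M\asymp d^k$ with $k\ge1$, our results only place the risk asymptotically between $\Lambda_k$ and $\Lambda_{k-1}$. The compactness argument gives no rate of convergence in $d$. Finally, the training problem is nonconvex, and we do not know whether a polynomial-time algorithm attains $\Lambda_k$.

## Appendix A. The Fixed Layers of the Network

Let $K_k(\langle x,x'\rangle)$ be the reproducing kernel of $\Pi_k$. The polynomial $K_k$ has degree $k$ and is bounded on $[-1,1]$ by $K_k(1)=n_k$.

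Choose $z_1,\dots,z_{n_k}\in\mathbb S^{d-1}$ to maximize the absolute determinant of the evaluation matrix of a basis of $\Pi_k$. By Cramer's rule, the Lagrange polynomials $l_j\in\Pi_k$, defined by $l_j(z_i)=\delta_{ij}$, satisfy $\|l_j\|_\infty\le1$. They form the basis dual to $\{K_k(\langle z_j,\cdot\rangle)\}$. Hence every $q\in\Pi_k$ satisfies
$$q=\sum_{j=1}^{n_k}\langle q,l_j\rangle K_k(\langle z_j,\cdot\rangle),\qquad|\langle q,l_j\rangle|\le\|q\|_2.$$

We use the following result of [1, Appendix A], which rests on the filter factorization of [2]. If $2\le S\le d$ and $J=\lceil n_kd/(S-1)\rceil$, there are filters, biases and a constant $B$ such that $h^{(J)}(x)_{jd}=\langle z_j,x\rangle+B$ for all $j\le n_k$ and $x\in\mathbb S^{d-1}$.

Put $N=n_kd$, and let the first fully connected layer compute
$$\sigma(\langle z_j,x\rangle-i/N),\qquad j\le n_k,\quad|i|\le N+1.$$
Let $s_N$ be the piecewise linear interpolant of $K_k$ at the points $i/N\in[-1,1]$. Then $\psi_j=s_N(\langle z_j,\cdot\rangle)$ is a fixed linear combination of these outputs. Thus every element of $\mathfrak H_{k,m}$ is the output of a network with the stated architecture.

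By Markov's inequality, $\|K_k-s_N\|_\infty\le\|K_k''\|_\infty/(8N^2)\le k^4n_k/N^2$. So $\tilde q=\sum_j\langle q,l_j\rangle\psi_j$ satisfies $\|q-\tilde q\|_\infty\le k^4n_k^2N^{-2}\|q\|_2$, which is (1).
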